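# How Often Must Clients Be Polled? The Optimal Cost of Client Sampling in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-based client sampling saves communication in multi-model federated learning (MMFL), but it asks every client to score every model in every round. We determine how much of this work is necessary. Consider $N$ convex clients and a strongly convex objective, with a condition number $\kappa$ defined through the weighted average of the clients' gradient deviations. We give a method that uses $\tilde O(N+\sqrt{N\kappa})$ uploads, $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(N\kappa^{1/3}+\sqrt{N\kappa})$ client tasks. All three costs are optimal up to logarithms, even among biased, adaptive methods with exact local solvers. For $\kappa\le N^3$, the method polls the clients only $\tilde O(\kappa^{1/3})$ times. The results also settle the cost of learning importance weights in classical finite sums: when only the average smoothness constant is known, the gradient complexity is $\tilde\Theta(N\kappa^{1/3}+\sqrt{N\kappa})$.

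## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients. In MMFL, several models compete for the same clients [2]. Few updates can be uploaded in a round, so the server should request those that matter most.

Zhang et al. [1] choose sampling probabilities to reduce variance. Their GVR method uses the norms of local updates, and GVR\* adds stale updates as control variates. Computing these norms requires every client to train every model, so they also propose LVR, which uses losses. Each of these methods *polls* the whole population in every round. Bandit samplers [6, 7] take the opposite approach and learn importance only from the clients they select.

This paper asks **how often the server must poll, and what the best possible sampler costs**. Polling in every round turns out to be wasteful by a polynomial factor. Never polling can cost a polynomial factor in uploads.

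### 1.1 Research Challenges

**Scores expire quickly.** A bound on the average gradient norm says almost nothing about one client. A client with a zero update can dominate the sum after a small change in the model.

**Fast methods move far.** Even if scores remain valid in a small ball, momentum can carry an accelerated method out of that ball in every round.

**Importance can be learned in many ways.** A lower bound must cover losses, norms, bandit feedback, biased aggregation, local training and probes far from the current model.

### 1.2 Our Contributions

1. We propose **LazyGVR** (Section 4). An exponential proximal term stabilizes the update norms, and a midpoint rule limits the number of polls.
2. We prove **matching lower bounds** on tasks, uploads and rounds (Section 3). LazyGVR attains all three at once, up to logarithms.
3. We determine the **gradient complexity of finite sums with unknown individual smoothness constants**, and the optimal total costs for several models (Section 5).

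Complete proofs are in the Supplementary Material.

## 2 Related Work

**Client Sampling.** Norm-based sampling for one model was analyzed by Chen et al. [3], and loss-based selection by Cho et al. [4]. FedVARP [5] uses stale updates to reduce variance. Other samplers learn their probabilities online [6, 7] or derive them from maintained gradient bounds [8]. Jiang et al. [9] assign different costs to different ways of selecting clients. These works analyze particular methods. To our knowledge, the minimax cost of finding the important clients was not known.

**Finite-Sum Optimization.** Katyusha [10] needs $\tilde O(N+\sqrt{N\bar L/\mu})$ gradients, where $\bar L$ is the average smoothness constant. Its sampling distribution requires every individual constant. For equally smooth components this rate is optimal [11], and $\Omega(\sqrt\kappa)$ rounds are necessary in distributed optimization [12]. Our upload and round lower bounds adapt those constructions to allow polling. We also use Katyusha's coupling with a stale point, refreshed at random as in [13].

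**Acceleration in Small Balls.** The closest techniques are due to Carmon et al. [14, 15]. They minimize the *maximum* of $N$ losses with an optimal leading term $N\epsilon^{-2/3}$, using the stability of softmax weights in small balls. Their lower bound hides a chain among randomly ordered components. Both ideas underlie our exponent $1/3$. An average loss has no built-in stable weights, so we have to create them, and we must also avoid collecting all gradients in every ball. Our outer step is related to contracting proximal methods [16] and momentum damping [17]. The stability we create is a form of $(L_0,L_1)$-smoothness [18], whose connection with exponential kernels appears in [19].

## 3 System Model

### 3.1 Problem Formulation

There are $N$ clients and $S$ models. Model $s$ has objective $F_s=\sum_i d_{i,s}f_{i,s}$ on a Euclidean space, where the dataset ratios $d_{i,s}>0$ sum to one. Until Section 5.2 we fix one model and write
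$$f_i=d_{i,s}f_{i,s},\qquad F=\sum_i f_i .$$

**Assumption 1 (Convexity).** Each $f_i$ is convex and differentiable. The sum $F$ is $\mu$-strongly convex with minimizer $w^*$. The error $\mathcal E(w)=F(w)-F(w^*)$ satisfies $\mathcal E(0)\le\Delta^0$.

**Assumption 2 (First-moment smoothness).** There are $L\ge\mu$ and $G\ge0$ such that, for all $w$,
$$V(w):=\sum_i\|\nabla f_i(w)-\nabla f_i(w^*)\|\quad\text{satisfies}\quad V(w)^2\le G^2+2L\,\mathcal E(w).$$

The server knows $\mu,L,G,\Delta^0$, and nothing about individual losses. For a target error $\epsilon<\Delta^0$, define
$$\kappa=\frac L\mu+\frac{G^2}{\mu\epsilon},\qquad \lambda=\ln(eN),\qquad \hat\kappa=\lambda^2\kappa .$$
Tildes hide powers of logarithms of $N$, $\kappa$ and $\Delta^0/\epsilon$.

**Remark 1 (Scope of Assumption 2).** Let $\delta_i=\nabla f_i(w)-\nabla f_i(w^*)$. Then $V(w)^2$ is the infimum of $\sum_i\|\delta_i\|^2/p_i$ over distributions $p$. It is therefore the second moment that norm-based sampling achieves with ideal stale updates.

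- If $f_i$ is $L_i$-smooth, the assumption holds with $G=0$ and $L=\bar L:=\sum_iL_i$. Here $\bar L$ is the weighted average of the constants of the $f_{i,s}$. Indeed, write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Then $\|\delta_i\|^2\le2L_iD_{f_i}(w,w^*)$, and Cauchy–Schwarz applies.
- The best $L$ can be $N$ times smaller than $\bar L$. On the line, let $f_i''$ be the indicator of $\bigcup_{k\in\mathbb Z}[kN+i,kN+i+1)$. Then $L=1$ and $\bar L=N$.
- Suppose each $f_{i,s}$ is a convex loss plus $\frac\mu2\|w\|^2$, and the weighted average of the losses' gradient norms is everywhere at most $G_0$. Then $G^2=8G_0^2$ and $L=2\mu$ suffice, with no smoothness constant.

### 3.2 Training Procedure

Training consists of **tasks**. In a task, the server sends any message to one client about one model. The client then performs *local solves*. Each solve returns the minimizer $y$ of $f_i+\psi$, together with $f_i(y)$ and $\nabla f_i(y)$, for a closed proper strongly convex $\psi$ of the client's choice. Taking $\psi$ to be the indicator of a point gives an ordinary loss and gradient evaluation. A client may remember its earlier tasks for that model.

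The server asks for one of two kinds of reply:

- A **report** is a nonnegative integer, such as a rounded loss or norm.
- An **upload** is an arbitrary message, such as a model update.

A **poll** is one task with a report at each client. A **round** is a set of simultaneous tasks, at most one per client and model. Tasks measure how often clients must work, and uploads measure communication.

A method is *$Q$-bounded* if it uses at most $Q$ tasks, at most $Q$ local solves per task, and reports in $\{0,\dots,Q\}$. The number $Q$ may be arbitrarily large but does not depend on the dimension. Without such a restriction, reports could encode whole vectors.

### 3.3 Complexity Analysis

**Theorem 1 (Upper bound).** Under Assumptions 1–2, LazyGVR outputs $\hat w$ with $\mathbb E\,\mathcal E(\hat w)\le\epsilon$. With $\Gamma=\lceil\log_2(\Delta^0/\epsilon)\rceil$, its expected costs are
$$\begin{aligned}
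\text{polls: }&O\big(\Gamma(\hat\kappa^{1/3}+\sqrt{\hat\kappa/N})\big), &\qquad \text{tasks: }&O\big(\Gamma(N\hat\kappa^{1/3}+\sqrt{N\hat\kappa})\big),\\
\text{uploads: }&O\big(\Gamma(N+\sqrt{N\hat\kappa})\big), & \text{rounds: }&O\big(\Gamma\sqrt{\hat\kappa}\big).
\end{aligned}$$
A truncated version has costs of the same order, is $Q$-bounded for a dimension-free $Q$, and reaches error $\epsilon$ with probability at least $2/3$.

**Theorem 2 (Lower bounds).** Let $N\ge2$, $L\ge8\mu$ and $\Delta^0\ge10\epsilon$. Fix $Q$, and let the dimension exceed a suitable polynomial in $N,\kappa,Q$. For each bound below there is a distribution on instances satisfying Assumptions 1–2 with the following property. Every $Q$-bounded randomized method that reaches error $\epsilon$ with probability at least $1/2$ uses, in expectation,

1. $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$ tasks;
2. $\Omega(N+\sqrt{N\kappa})$ uploads;
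3. $\Omega(\sqrt\kappa)$ rounds that contain an upload.

When $G=0$, the instances have smooth clients with $\bar L\le L$.

**Table 1.** Worst-case costs for smooth clients, with $\kappa=\bar L/\mu$ and the $L_i$ unknown. Constants and logarithms are omitted.

| Method | Uploads | Tasks |
|---|---|---|
| Accelerated full participation | $N\sqrt\kappa$ | $N\sqrt\kappa$ |
| Katyusha with uniform sampling | $N\sqrt\kappa$ | $N\sqrt\kappa$ |
| Any method polling before each upload round | $\ge N+\sqrt{N\kappa}$ | $\ge N\sqrt\kappa$ |
| Any method without reports | $\ge N\kappa^{1/3}+\sqrt{N\kappa}$ | $\ge N\kappa^{1/3}+\sqrt{N\kappa}$ |
| **LazyGVR** | $N+\sqrt{N\kappa}$ | $N\kappa^{1/3}+\sqrt{N\kappa}$ |

**Interpretation.** A method that issues $o(N\kappa^{1/3})$ tasks outside its polls must poll $\Omega(\kappa^{1/3})$ times. Thus, for $1\ll\kappa\ll N^3$, about $\kappa^{1/3}$ polls are necessary and sufficient to reach the optimal number of uploads.

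The theorems also give the value of reports. Without them, every task is an upload. Reports therefore reduce the minimax communication by a factor
$$\tilde\Theta\left(\frac{N\kappa^{1/3}+\sqrt{N\kappa}}{N+\sqrt{N\kappa}}\right).$$
This factor peaks at $N^{1/3}$ when $\kappa\asymp N$, and has order one when $\kappa\ge N^3$. No other score improves on rounded update norms by more than logarithmic factors in the worst case.

## 4 Variance-Reduced Client Sampling with Few Polls

LazyGVR runs $\Gamma$ *stages*, with targets $\Delta=\Delta^0,\Delta^0/2,\dots$, all at least $\epsilon$. Each stage starts at the previous output $x_0$, and the first starts at $0$. We describe one stage.

### 4.1 Local Updates with Stable Norms

The server collects all gradients at $x_0$ and defines centered losses
$$\bar f_i(y)=f_i(y)-\big\langle\nabla f_i(x_0)-\tfrac1N\nabla F(x_0),\,y\big\rangle .$$
These still sum to $F$. Set
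$$\gamma=\frac{\sqrt{\mu\kappa\Delta}}N,\qquad \rho=\frac1{320\lambda}\sqrt{\frac\Delta{\mu\kappa}},\qquad \omega(r)=\gamma\rho\big(e^{r/\rho}-1-r/\rho\big).$$
On receiving $x$, client $i$ trains with an exponential proximal term:
$$\phi_i(x)=\min_y\ \bar f_i(y)+\omega(\|x-y\|).\tag{1}$$
Let $\pi_i(x)$ be the minimizer, and put
$$g_i(x)=\nabla\bar f_i(\pi_i(x)),\qquad \ell_i(x)=\frac{\gamma+\|g_i(x)\|}\rho .$$

**Lemma 3 (Stable norms).** The function $\phi_i$ is convex with gradient $g_i$. For any $x,x'$, let $\ell=\max\{\ell_i(x),\ell_i(x')\}$. Then
$$\|g_i(x)-g_i(x')\|^2\le2\ell\,D_{\phi_i}(x,x'),\qquad \|g_i(x)-g_i(x')\|\le\ell\,\|x-x'\|.\tag{2}$$
In particular, $\ell_i(x')\le2\ell_i(x)$ whenever $\|x-x'\|\le\rho/2$.

One reported norm thus bounds both the client's update and its curvature throughout a ball.

Let $\Phi=\sum_i\phi_i$. For the analysis, define
$$\bar\Delta=\Delta+\mathcal E(x_0),\qquad e(x)=\Phi(x)-F(w^*)+\bar\Delta/16 .$$

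**Lemma 4 (Accuracy of the surrogate).** For all $x$,
$$\tfrac{15}{16}\mathcal E(x)\le e(x)\le\mathcal E(x)+\tfrac1{16}\bar\Delta,\qquad \sum_i\ell_i(x)=O\Big(\lambda\mu\kappa\,\frac{e(x)+\bar\Delta}\Delta\Big).$$

### 4.2 Sampling and Aggregation

Set
$$\alpha=\tfrac12\min\big\{\hat\kappa^{-1/3},\sqrt{N/\hat\kappa}\big\},\qquad \beta=\alpha\sqrt{\hat\kappa/N}.$$
Both are at most $1/2$. We allow inexact local training. A *response* at $x$ is a random vector $U_i(x)$, generated with fresh randomness, such that
$$\mathbb E\,U_i(x)=g_i(x),\qquad \|U_i(x)-g_i(x)\|\le\alpha\gamma .\tag{3}$$
An exact local solve is a special case.

**Polling.** At a point $c$, client $i$ reports $k_i=\lceil\log_2(2+\|U_i(c)\|/\gamma)\rceil$. The server sets
$$q_i=2^{k_i+1}\gamma/\rho,\qquad \Lambda=\sum_iq_i,\qquad p_i=q_i/\Lambda .$$
This is norm-proportional sampling, as in GVR, with rounding and a floor.

**Aggregation.** The server stores one stale response per client, all computed at a common point $\tilde x$. Let $h_i$ be client $i$'s stale response projected onto the ball of radius $\rho q_i$ about zero. To estimate $\nabla\Phi(y)$, the server draws $i_1,\dots,i_b$ independently from $p$ and forms
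$$\hat g=\sum_ih_i+\frac1b\sum_{l=1}^b\frac{U_{i_l}(y)-h_{i_l}}{p_{i_l}}.\tag{4}$$
A client drawn several times handles its draws in one task. Our cost bounds nevertheless count every draw.

**Lemma 5 (One poll serves a ball).** Suppose $\|y-c\|\le\rho/2$. Then $\ell_i(y)\le q_i\le20\ell_i(y)$, and $\Phi$ is $\Lambda$-smooth on this ball. Conditionally on the past,
$$\mathbb E\hat g=\nabla\Phi(y),\qquad \|\hat g\|\le3\rho\Lambda,\qquad \mathbb E\|\hat g-\nabla\Phi(y)\|^2\le\frac\Lambda b\big(48D_\Phi(\tilde x,y)+\alpha\Delta\big).$$

### 4.3 Deciding When to Poll

Initialize $z=x=\tilde x=x_0$ and collect all responses at $\tilde x$. Then repeat the following *phase*.

**Poll.** Put $\bar x=(1-\beta)x+\beta\tilde x$ and $X(v)=(1-\alpha)\bar x+\alpha v$. Poll at $c=X(z)$.

**Sampled rounds.** Let $v_0=z$, $\hat x_0=c$, and
$$A_j=\min\Big\{\frac1\mu,\ \frac{j^2}{48\alpha^2\Lambda}\Big\},\qquad a_j=A_j-A_{j-1}.$$
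For $j=1,2,\dots$, compute
$$y_j=\frac{A_{j-1}\hat x_{j-1}+a_jX(v_{j-1})}{A_j},\qquad v_j=v_{j-1}-\alpha a_j\hat g_j,\qquad \hat x_j=\frac{A_{j-1}\hat x_{j-1}+a_jX(v_j)}{A_j}.$$
Here $\hat g_j$ is (4) at $y_j$ with $b_j=\lceil4j/\beta\rceil$ draws. Stop at the first index $J$ for which $A_J=1/\mu$ or $\|v_J-z\|>\rho/(4\alpha)$. Set $\theta=\mu A_J\in(0,1]$.

**Update.** Perform these steps in order.

1. With probability $\beta\theta$, set $\tilde x\leftarrow x$ and collect new stale responses from all clients.
2. Independently, with probability $\theta$, set $x\leftarrow\hat x_J$.
3. Set $z\leftarrow(z+v_J)/2$.

The stage ends once $\sum\theta\ge64/\alpha$. It outputs the $\theta$-weighted average of the points $\bar x$ from its phases.

**Lemma 6 (Progress in a phase).** At the start of a phase, let
$$\Psi=\mu\|z-w^*\|^2+e(x)+e(\tilde x),\qquad \bar e=(1-\beta)e(x)+\beta e(\tilde x).$$
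Let $\Psi^+$ be the value of $\Psi$ after the phase. Conditionally on the past,
$$\mathbb E\Big[\Psi^++\alpha\theta\big(\bar e-\tfrac1{12}\bar\Delta\big)+\tfrac\mu4\|v_J-z\|^2\Big]\le\Psi .$$

The last term on the left comes from the midpoint rule. It pays for phases that stop early, of which there are $O(\alpha^2\hat\kappa)$ in expectation. There are $O(1/\alpha)$ complete phases. Balancing these two counts gives the exponent $1/3$.

## 5 Computational Heterogeneity

### 5.1 Unequal Local Training Costs

Problem (1) takes longer to solve at a client with high curvature. For smooth clients, these costs average out.

**Theorem 7 (Unknown smoothness constants).** Suppose Assumption 1 holds, each $f_i$ is $L_i$-smooth, and only an upper bound $L\ge\sum_iL_i$ is known. Let $\kappa=L/\mu\ge8$, $N\ge2$ and $\Delta^0\ge10\epsilon$. The dimension-free minimax expected number of evaluations of $(f_i,\nabla f_i)$ needed to reach error $\epsilon$ with probability $2/3$ is
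$$\tilde\Theta\big(N\kappa^{1/3}+\sqrt{N\kappa}\big).$$

For example, at $\kappa=N$, knowing the $L_i$ permits $\tilde O(N)$ evaluations [10]. Without that knowledge, the optimal number is $\tilde\Theta(N^{4/3})$. No online sampler can recover the importance-sampling rate in general.

### 5.2 Several Models and Unequal Capacities

Following [1], let client $i$ handle at most $B_i\ge1$ tasks per round. Give model $s$ its own condition number $\kappa_s$.

**Corollary 8.** Suppose each model's parameters satisfy the hypotheses of Theorem 2, and $Q$ is large enough to run LazyGVR. Among $Q$-bounded methods that solve each model with probability at least $2/3$, the minimax expected numbers of tasks and uploads are $\tilde\Theta(\mathcal T)$ and $\tilde\Theta(\mathcal U)$, where
$$\mathcal T=\sum_s\big(N\kappa_s^{1/3}+\sqrt{N\kappa_s}\big),\qquad \mathcal U=\sum_s\big(N+\sqrt{N\kappa_s}\big).$$
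One method attains both. If a round allows $m\le\sqrt N$ tasks, the minimax expected number of rounds is $\tilde\Theta(\mathcal T/m)$. If the limit $m$ applies only to uploads, it is $\tilde\Theta(\mathcal U/m)$. These statements hold for every capacity profile $(B_i)$.

## 6 Conclusion

Norm-based sampling can be optimal in tasks, uploads and rounds at the same time, provided the local updates are stabilized and the scores are reused. The cost of finding the important clients is $\tilde\Theta(N\kappa^{1/3})$ tasks.

The results assume convex losses, noiseless local evaluations and clients that answer when contacted. The lower bounds are for high dimension. We have not optimized constants or logarithms, and we report no experiments.

## Supplementary Material

### A.1 Proof of Lemma 3

Let $R(u)=\omega(\|u\|)$. This function is differentiable and $(\gamma/\rho)$-strongly convex. Hence (1) has a unique minimizer $\pi=\pi_i(x)$, and the infimal convolution $\phi_i$ is convex and differentiable, with
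$$\nabla\phi_i(x)=\nabla R(x-\pi)=\nabla\bar f_i(\pi)=g_i(x).$$
The conjugate of $R$ is
$$R^*(g)=\rho\big[(\gamma+\|g\|)\ln(1+\|g\|/\gamma)-\|g\|\big].$$
Its Hessian has radial eigenvalue $\rho/(\gamma+\|g\|)$. Its tangential eigenvalue $\rho\ln(1+\|g\|/\gamma)/\|g\|$ is at least as large.

Write $g=g_i(x)$, and use primes for the quantities at $x'$. On the segment from $g$ to $g'$, we have $\nabla^2R^*\succeq I/\ell$. Therefore
$$D_{\phi_i}(x,x')=D_{\bar f_i}(\pi,\pi')+D_R(x-\pi,x'-\pi')\ge D_{R^*}(g',g)\ge\frac{\|g-g'\|^2}{2\ell}.$$
Adding the same inequality with $x,x'$ exchanged gives $\|g-g'\|^2\le\ell\langle g-g',x-x'\rangle$. This proves (2).

If $\|x-x'\|\le\rho/2$, then $|\ell_i(x)-\ell_i(x')|\le\|g-g'\|/\rho\le\ell/2$, which gives the last claim. ∎

### A.2 Proof of Lemma 4

Convexity gives $\bar f_i(y)\ge\bar f_i(x)-\langle\nabla\bar f_i(x),x-y\rangle$. Substituting in (1), and also trying $y=x$, gives
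$$0\le\bar f_i(x)-\phi_i(x)\le R^*(\nabla\bar f_i(x)),\qquad\text{where}\quad R^*(g)\le\rho\|g\|\ln(1+\|g\|/\gamma).\tag{5}$$
Monotonicity gives $\langle\nabla\bar f_i(x)-g_i(x),x-\pi\rangle\ge0$. Since $x-\pi$ is a positive multiple of $g_i(x)$,
$$\|g_i(x)\|\le\|\nabla\bar f_i(x)\|.\tag{6}$$

Put $W=\sum_i\|\nabla\bar f_i(x)\|$. Since $\|\nabla F(x_0)\|\le V(x_0)$, we have $W\le V(x)+2V(x_0)$. As $\Delta\ge\epsilon$, Assumption 2 gives $V^2\le2\mu\kappa(\Delta+\mathcal E)$ everywhere. Hence
$$W^2\le5\big(V(x)^2+V(x_0)^2\big)\le20\mu\kappa\big(\mathcal E(x)+\bar\Delta\big).$$
Let $t=\sqrt{20(\mathcal E(x)+\bar\Delta)/\Delta}\ge4$, so that $W\le tN\gamma$. We have $\ln(1+Nt)\le\lambda t$ and $N\gamma\rho\lambda=\Delta/320$. By (5),
$$0\le F(x)-\Phi(x)\le N\gamma\rho\lambda t^2=\frac{\mathcal E(x)+\bar\Delta}{16}.$$
This gives both bounds on $e(x)$. Finally, (6) gives $\sum_i\ell_i(x)\le N\gamma(1+t)/\rho\le320\lambda\mu\kappa t^2$, and $\mathcal E\le\frac{16}{15}e$. ∎

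### A.3 Proof of Lemma 5

By (3) and the rounding rule, $2\ell_i(c)\le q_i\le10\ell_i(c)$. Lemma 3 then gives $\ell_i(y)\le q_i\le20\ell_i(y)$ and the smoothness claim. Unbiasedness follows from (3). Both $U_i(y)$ and $h_i$ have norm at most $\rho q_i$, so $\|\hat g\|\le3\rho\Lambda$.

Let $g=g_i(y)$, $g'=g_i(\tilde x)$ and $D_i=D_{\phi_i}(\tilde x,y)$. Let $\Pi$ be the projection onto the ball of radius $\rho q_i$. This ball contains $g$, and $\gamma\le\rho q_i$. We claim that
$$\|g-\Pi g'\|^2\le24q_iD_i .$$

If $\|g'\|\le2\rho q_i$, then (2) applies with $\ell\le3q_i$, so $\|g-\Pi g'\|^2\le\|g-g'\|^2\le6q_iD_i$.

Otherwise, $\|g-g'\|\ge\|g'\|/2$ and $\ell\le3\|g'\|/(2\rho)$. Now (2) gives $D_i\ge\rho\|g'\|/12\ge\rho^2q_i/6$. Since $\|g-\Pi g'\|\le2\rho q_i$, the claim follows.

Including the two response errors and using $\gamma\le\rho q_i$,
$$\|U_i(y)-h_i\|^2\le48q_iD_i+8\alpha^2\gamma^2\le q_i(48D_i+8\alpha^2\gamma\rho).$$
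The variance of (4) is at most $b^{-1}\sum_i\mathbb E\|U_i(y)-h_i\|^2/p_i$. The stated bound follows because $8\alpha^2N\gamma\rho\le\alpha\Delta$. ∎

### A.4 Proof of Lemma 6

**The iterates stay in the polled ball.** The definition of $A_j$ gives $\sqrt{A_j}-\sqrt{A_{j-1}}\le(48\alpha^2\Lambda)^{-1/2}$. Consequently,
$$\eta_j:=\frac{\alpha^2a_j^2}{A_j}\le\frac1{12\Lambda},\qquad \alpha^2a_j\Lambda\le\frac j{24}.$$
For $j\le J$, the point $y_j$ is a convex combination of $X(v_0),\dots,X(v_{j-1})$. By the stopping rule, $\|y_j-c\|\le\rho/4$. Also $\hat x_j=y_j-\eta_j\hat g_j$, so Lemma 5 gives $\|\hat x_j-c\|\le\rho/2$.

**One round.** Condition on the past, and put
$$T(y)=e(y_j)+\langle\nabla\Phi(y_j),y-y_j\rangle,\qquad D=D_\Phi(\tilde x,y_j).$$
Smoothness and the update of $v_j$ give
$$\mathbb E\,e(\hat x_j)\le e(y_j)-\eta_j\|\nabla\Phi(y_j)\|^2+\tfrac12\eta_j\mathbb E\|\hat g_j\|^2,$$
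$$\tfrac12\mathbb E\|v_j-w^*\|^2=\tfrac12\|v_{j-1}-w^*\|^2+a_j\big[T(X(w^*))-T(X(v_{j-1}))\big]+\tfrac12A_j\eta_j\mathbb E\|\hat g_j\|^2 .$$
Since $T$ is affine, $A_je(y_j)=A_{j-1}T(\hat x_{j-1})+a_jT(X(v_{j-1}))$. Also $T\le e$. Define $Z_j=A_je(\hat x_j)+\frac12\|v_j-w^*\|^2$. Multiplying the first display by $A_j$ and adding the second yields
$$\mathbb EZ_j\le Z_{j-1}+a_jT(X(w^*))+\alpha^2a_j^2\,\mathbb E\|\hat g_j-\nabla\Phi(y_j)\|^2 .$$

By Lemma 5 and the choice of $b_j$, the last term is at most $a_j(\beta D/2+\alpha\Delta/96)$. Since $T(\tilde x)=e(\tilde x)-D$,
$$T(X(w^*))\le\alpha e(w^*)+(1-\alpha)(\bar e-\beta D).$$
The total coefficient of $D$ is nonpositive because $\alpha\le1/2$. Using $e(w^*)\le\bar\Delta/16$, we obtain
$$\mathbb EZ_j\le Z_{j-1}+a_jY,\qquad Y:=\tfrac\alpha{12}\bar\Delta+(1-\alpha)\bar e .$$

**The whole phase.** The process $Z_j-A_jY$, stopped at $J$, is a supermartingale. Given the poll, $J$ is bounded. Optional stopping gives
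$$\mathbb E\big[\theta(e(\hat x_J)-Y)+\tfrac\mu2\|v_J-w^*\|^2\big]\le\tfrac\mu2\|z-w^*\|^2.\tag{7}$$
The midpoint $z^+$ satisfies
$$\|z^+-w^*\|^2=\tfrac12\|z-w^*\|^2+\tfrac12\|v_J-w^*\|^2-\tfrac14\|v_J-z\|^2 .$$
Averaged over the two update coins, $e(x)+e(\tilde x)$ changes by
$$\theta\big(e(\hat x_J)-e(x)\big)+\beta\theta\big(e(x)-e(\tilde x)\big)=\theta\big(e(\hat x_J)-\bar e\big).$$
Combine these two identities with (7), and use $\bar e-Y=\alpha(\bar e-\bar\Delta/12)$. ∎

### A.5 Proof of Theorem 1

Condition on the start of a stage, and put $\chi=\bar\Delta/\Delta\ge1$. By strong convexity and Lemma 4, the initial value of $\Psi$ is at most $5\bar\Delta$. Throughout the stage, $\alpha\sum\theta\le64.5$.

Sum Lemma 6 over the first $n$ phases, or over all phases if there are fewer. All variables are bounded for fixed $n$. We get
$$\mathbb E\Big[\Psi_{\rm end}+\alpha\sum\theta\bar e+\tfrac\mu4\sum\|v_J-z\|^2\Big]\le11\bar\Delta.\tag{8}$$
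Every term is nonnegative. The bounds on sums below are uniform in $n$, so they hold for the whole stage by monotone convergence.

**Polls.** At most $65/\alpha$ phases have $\theta=1$. Every other phase has $\|v_J-z\|>\rho/(4\alpha)$. By (8), the expected number of these is at most
$$\frac{704\alpha^2\bar\Delta}{\mu\rho^2}=O(\chi\alpha^2\hat\kappa).$$
Since $\alpha^3\hat\kappa\le1$, there are $O(\chi/\alpha)$ phases in expectation, each with one poll. In particular, the stage ends almost surely.

**Error.** By convexity, the output has $e$-value at most $\frac\alpha{64}\sum\theta\bar e$. By (8) and Lemma 4, its expected error is at most $\frac{16}{15}\cdot\frac{11}{64}\bar\Delta<\bar\Delta/4$.

**Uploads and rounds.** Since $\bar e\ge e(x)/2$, (8) gives $\mathbb E\sum\theta e(x)\le22\bar\Delta/\alpha$. The expected change of $e(x)$ in a phase is $\mathbb E\,\theta(e(\hat x_J)-e(x))$. Telescoping,
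$$\mathbb E\sum\theta e(\hat x_J)\le22\bar\Delta/\alpha+\mathbb E\Psi_{\rm end}=O(\bar\Delta/\alpha).$$
Lemma 5 gives $\Lambda\le20\sum_i\ell_i(\hat x_J)$. Lemma 4 then gives $\mathbb E\sum\theta\Lambda=O(\chi\lambda\mu\kappa/\alpha)$.

From $A_{J-1}=(J-1)^2/(48\alpha^2\Lambda)\le\theta/\mu$, we have $J^2\le2+96\alpha^2\theta\Lambda/\mu$. Since $\alpha^2\hat\kappa\ge1/4$,
$$\mathbb E\sum J^2=O(\chi/\alpha+\chi\alpha\hat\kappa)=O(\chi\alpha\hat\kappa).$$
A phase makes at most $5J^2/\beta$ draws, so the expected total is $O(\chi\sqrt{N\hat\kappa})$. The expected number of refreshes is at most $65\beta/\alpha=65\sqrt{\hat\kappa/N}$, each costing $N$ uploads. Initialization costs $2N$ uploads.

A phase has at most $J+2$ rounds. By Cauchy–Schwarz and the bound on the number of phases, $\mathbb E\sum J=O(\chi\sqrt{\hat\kappa})$. The number of tasks is at most the upload count above plus $N$ times the number of polls.

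**All stages.** If $\mathbb E\,\mathcal E(x_0)\le\Delta$, then $\mathbb E\chi\le2$ and the output has expected error at most $\Delta/2$. Induction proves the error and cost bounds.

**Truncation.** Run the method with target $\epsilon/6$. Halt if the task count, with draws counted separately, would exceed six times its expectation bound. By Markov's inequality, the failure probability is at most $1/3$.

It remains to bound the reports. Round $j$ moves $v$ by at most $j\rho/(8\alpha)\le b_j\rho/\alpha$, and every other server point is a convex combination of earlier points. After $t$ draws, all these points therefore have norm at most $t\sqrt{\Delta^0/\mu}/\alpha$. Moreover, $\mathcal E(x)\le V(x)\|x-w^*\|$, so Assumption 2 implies $V(x)\le G+2L\|x-w^*\|$. Hence, at every point sent to a client,
$$\|\nabla\bar f_i(x)\|/\gamma\le\operatorname{poly}(N,\kappa,\Delta^0/\epsilon).\tag{9}$$
By (6), every report is $\tilde O(1)$. ∎

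### A.6 Proof of Theorem 2

**Step 1: The instances.** Take $P\le N$ chains, each with $K$ links. Give each pair $(p,k)$ its own block of $d_0$ coordinates. Let $u_{p,k}$ be independent uniform unit vectors in these blocks. Define
$$\mu_0=\frac1{16K^2},\qquad \epsilon_0=\frac P{10K},\qquad \xi=\frac{\mu_0}{N^2},\qquad \nu(x)=\xi\sqrt{1+\|x\|^2}.$$
Let $H(0)=0$ and $H'(t)=\min\{\max\{t,0\},1/K\}$. Write $x_{p,k}=\langle u_{p,k},x\rangle$ and $x_{p,0}=1$. Link $(p,k)$ is the function
$$H\big(x_{p,k-1}-x_{p,k}-\nu(x)\big).$$
Each link is assigned to a client, its *owner*. Suppose there are at most $n$ distinct owners. Let $f_i$ be $\mu_0\|x\|^2/N$ plus the links that $i$ owns.

The gradients of the arguments of $H$ form a matrix of norm at most $2+\xi\sqrt{PK}\le\sqrt5$. Also $0\preceq\nabla^2\nu\preceq\xi I$. Thus any sum of links has a Lipschitz gradient, and its Hessian lies between $-P\xi I$ and $5I$ almost everywhere.

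Since $P\xi\le\mu_0/N$, each $f_i$ is $(\mu_0/N)$-strongly convex, even if some of its links are removed. Moreover $\bar L\le6n$, so
$$\bar L/\mu_0\le96nK^2.\tag{10}$$
A sum of $r$ links has gradient norm at most $\sqrt{5r}/K$. Cauchy–Schwarz over the owners gives $V(x)\le2\sqrt{5nP/K}+2\mu_0\|x-w^*\|$. Hence
$$V(x)^2\le6400nK^2\mu_0\epsilon_0+16\mu_0\mathcal E(x).\tag{11}$$
Finally, $\mathcal E(0)\le P/K=10\epsilon_0$.

Rescale arguments and values so that $(\mu_0,\epsilon_0)$ becomes $(\mu,\epsilon)$. This preserves the ratios $L/\mu$ and $G^2/(\mu\epsilon)$. One of the two prescribed ratios is at least $\kappa/2$. Using (10) in the first case and (11) in the second, the instance is admissible whenever
$$12800\,nK^2\le\kappa.\tag{12}$$
We continue in the unscaled units.

**Step 2: An accurate point reaches the end of most chains.** Suppose $x_{p,K}\le\nu(x)$. The arguments of $H$ along chain $p$ then sum to at least $1-2K\nu(x)$. Since $H(t)\ge t/K-1/(2K^2)$, this chain contributes at least $1/(2K)-2\nu(x)$.

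All links are nonnegative, and $P\nu(x)\le\mu_0(1+\|x\|^2)$. If at least $P/2$ chains have $x_{p,K}\le\nu(x)$, then
$$F(x)\ge\frac P{4K}-P\nu(x)+\mu_0\|x\|^2\ge\frac{3P}{16K}.$$
On the other hand, $F(\sum_{p,k}u_{p,k})=P/(16K)$. Thus $\mathcal E(x)\ge P/(8K)>\epsilon_0$.

**Step 3: Later links stay hidden.** Fix the owners and the method's random seed, and order the tasks sequentially. We define a *truncated run* using counters $c_p$, initially zero.

Let $c_p^i$ be the largest $c\in\{c_p,\dots,K\}$ such that client $i$ owns all links $c_p+1,\dots,c$ of chain $p$. In a task at client $i$, answer local solves after removing its links with $k>c^i_p$. After an upload by $i$, set $c_p\leftarrow c_p^i$ for every $p$. All these counters are nondecreasing.

We claim that, for large $d_0$, the following hold together with probability at least $0.99$.

- Every point $y$ returned by a local solve at client $i$ has $|y_{p,k}|<\nu(y)/2$ for all $k>c_p^i$.
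- The output satisfies the same bound for all $k>c_p$.

Fix a sequence in $\{0,\dots,Q\}^Q$ and give the server this sequence in place of the actual reports. Enforce the limits $Q$ in this run as well. By induction over tasks, the server's view is determined by the directions with $k\le c_p$. Client $i$'s view is determined by those with $k\le c^i_p$. The server's view also determines the next client and the type of reply. Conditional on the directions determining a given point, the remaining directions are therefore still independent and uniform.

For fixed $y$ and uniform $u$, the spherical-cap bound gives
$$\Pr\big(|\langle u,y\rangle|\ge\nu(y)/2\big)\le2e^{-d_0\xi^2/8}.$$
Take a union bound over $(Q+1)^Q$ report sequences, $Q^2+1$ points and $PK$ directions. A polynomially large $d_0$ makes the total at most $0.01$. The truncated run with its actual reports is one of these runs, so the claim follows.

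A removed link of client $i$ has $k\ge c^i_p+2$. On the event above, its argument is strictly negative at each returned point, so the link vanishes nearby. By convexity, that point also solves the untruncated local problem, with the same value and gradient. The true and truncated runs thus coincide.

By Step 2, success on this event requires $c_p=K$ for more than half of the chains. Success and this event occur together with probability at least $0.49$.

**Step 4: Uploads.** First take $P=N$, $K=1$ and the simpler losses $f_i(x)=\|x\|^2/N-x_{i,1}$. Here $\bar L=\mu=2$ and $\mathcal E(x)=\|x-\frac12\sum_iu_{i,1}\|^2$. Use target $N/40=\mathcal E(0)/10$, and rescale as before. The claim in Step 3 applies with client $i$ owning direction $u_{i,1}$ and nothing removed.

An accurate output has norm at most $\sqrt N$. If half the clients never upload, half of its coordinates $x_{i,1}$ are at most $\nu(x)/2\le1/4$. Its error is then at least $N/32$, a contradiction. Hence $\Omega(N)$ uploads are needed in expectation. This also suffices when $\kappa<12800N$.

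Otherwise, use Step 1 with $P=\lfloor N/2\rfloor$ and $K=\lfloor\sqrt{\kappa/(12800N)}\rfloor$. Let clients $2p-1$ and $2p$ own alternate links of chain $p$. Then (12) holds, and each upload increases $\sum_pc_p$ by at most one. Step 3 gives $\Omega(PK)=\Omega(\sqrt{N\kappa})$ expected uploads. Choosing the harder of the two distributions proves part 2.

**Step 5: Rounds.** Take one chain with two alternating owners and $K=\lfloor\sqrt{\kappa/25600}\rfloor$. A round increases the counter by at most two, and only if it contains an upload. This proves part 3 when $K\ge1$. For smaller $\kappa$, use Step 4.

**Step 6: Tasks.** Every upload is a task, so it remains to prove $\Omega(N\kappa^{1/3})$. Let $K=\lfloor(\kappa/12800)^{1/3}\rfloor$. By Step 4 we may assume $K\ge20$. Take one chain with independent uniform owners $o_1,\dots,o_K$. There are at most $K$ owners, so (12) holds. Treat every reply as an upload, which only strengthens the method.

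In the truncated run, a task at $i$ tests whether $o_{c_1+1}=i$. It advances the counter and repeats until a test fails or the chain ends. Each task has at most one failed test.

Condition on the directions, the seed and $o_1,\dots,o_{k-1}$. Until $o_k$ is found, the clients tested for link $k$ follow a fixed sequence. The probability of finding it within $\lfloor N/2\rfloor$ tests is therefore at most $1/2$.

The number of links not found this quickly stochastically dominates a binomial variable with parameters $K$ and $1/2$. By Hoeffding's inequality, it is at least $K/4$ with probability at least $1-e^{-K/8}\ge0.9$. In that case, completing the chain takes at least $\lfloor N/2\rfloor K/4\ge NK/12$ tasks.

Together with Step 3, the method uses at least $NK/12$ tasks with probability at least $0.39$. ∎

### A.7 Proof of Theorem 7

For the lower bound, regard each evaluation as a task with an upload. Halt the method at six times its worst-case expected cost. It is then $Q$-bounded for a dimension-free $Q$ and succeeds with probability at least $1/2$. Theorem 2 applies with $G=0$.

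For the upper bound, we implement (3) in the truncated version of LazyGVR.

**The local solver.** We use Nesterov's accelerated composite method with backtracking [20, Section 4]. Let $f$ be convex and $L_f$-smooth, and let $\psi$ be known and $\sigma$-strongly convex. Let $y^*$ minimize $f+\psi$. Without knowing $L_f$, the method produces points $y^k$ and computable numbers $M_k$ satisfying
$$(f+\psi)(y^k)-(f+\psi)(y^*)\le\frac{\|y^0-y^*\|^2}{2M_k},\qquad M_k\ge\frac{c_0}{L_f+\sigma}\Big(1+c_0\sqrt{\tfrac\sigma{L_f+\sigma}}\Big)^{k-1},$$
where $c_0>0$ is universal. It uses $O(k+\log(2+L_f/\sigma))$ evaluations.

Apply it to (1), starting at $x$, with any known strong convexity modulus $\sigma$ of the penalty. By (6), the initial distance is at most the computable quantity $\rho\|\nabla\bar f_i(x)\|/\gamma$. Also,
$$\|\nabla\bar f_i(y^k)-g_i(x)\|\le L\|y^k-\pi_i(x)\|\le\frac{L\|x-\pi_i(x)\|}{\sqrt{\sigma M_k}}.$$
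The client can therefore certify a vector $g^{(t)}$ within $\alpha\gamma4^{-t-1}$ of $g_i(x)$. For the moduli used below, (9) shows that this costs $\tilde O((t+1)(1+\sqrt{L_i/\sigma}))$ evaluations.

We remove the bias by randomized telescoping [21]. Draw $t\ge1$ with probability $2^{-t}$ and return
$$U_i(x)=g^{(0)}+2^t\big(g^{(t)}-g^{(t-1)}\big).$$
Its mean is $g_i(x)$, and its error is at most $\alpha\gamma(1+5\cdot2^{-t})/4\le\alpha\gamma$. So (3) holds at expected cost $\tilde O(1+\sqrt{L_i/\sigma})$.

**Polls and refreshes.** Use $\sigma=\gamma/\rho\ge L/N$. By Cauchy–Schwarz,
$$\sum_i\big(1+\sqrt{NL_i/L}\big)\le2N .$$
Each poll or refresh thus costs $\tilde O(N)$ evaluations.

**Sampled rounds.** Here the poll provides a better modulus. Let $y$ lie in the polled ball, and put $r=\|y-\pi_i(y)\|$. Then $\ell_i(y)=(\gamma/\rho)e^{r/\rho}$, and Lemma 5 gives $r/\rho\le k_i+1$. Since $(e^a-1)/a\ge e^a/(1+a)$ for $a>0$,
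$$\omega'(r)\ge\frac{r\,\ell_i(y)}{1+r/\rho}\ge\sigma_ir,\qquad \sigma_i:=\frac{q_i}{20(k_i+2)}.$$
Replace $\omega'(a)$ by $\max\{\omega'(a),\sigma_ia\}$ for all $a\ge0$. The optimality condition at $\pi_i(y)$ is unchanged, so the minimizer is unchanged. The new radial penalty is $\sigma_i$-strongly convex, because $\omega''(a)\ge\omega'(a)/a$.

As $k_i=\tilde O(1)$, a draw of client $i$ costs $\tilde O(1+\sqrt{L_i/q_i})$. Since $\Lambda\ge N\gamma/\rho\ge L$,
$$\sum_ip_i\sqrt{L_i/q_i}=\frac1\Lambda\sum_i\sqrt{q_iL_i}\le\sqrt{L/\Lambda}\le1 .$$
Each draw therefore has conditional expected cost $\tilde O(1)$. The task bound of Theorem 1 completes the proof. ∎

### A.8 Proof of Corollary 8

Run LazyGVR on the models one after another. This respects every $B_i\ge1$ and attains both totals. To enforce the limit $m$, split each round into groups of at most $m$ tasks, or at most $m$ uploads. Rounding up adds at most the original $\tilde O(\sum_s\sqrt{\kappa_s})$ rounds, which is $\tilde O(\mathcal U/m)$ for $m\le\sqrt N$.

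For the lower bounds, draw the models independently from the distributions in Theorem 2. For any fixed model, the server can simulate all other models using its own randomness. Theorem 2 thus bounds the expected cost spent on that model. Sum over models, and divide by $m$ for the round bounds. ∎
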